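# Exploration beyond the Projection Dimension in Online Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation-based methods for online *reinforcement learning from human feedback* (RLHF) score comparisons with an elliptical bonus computed in a random $k$-dimensional projection of the model's features. Existing analyses treat this bonus as a confidence radius, which is justified only when the reward has about $k$ degrees of freedom. We determine how many directions of the *original* feature space the bonus explores. For any $N$ unit features, greedy selection with one fixed Gaussian projection explores on the order of $k^{3/2}/\sqrt{\log N}$ directions, whenever the task offers that many. Normalizing the projected features raises this to $k^2/\log N$. The first bound is tight up to a factor $\log^2k$. The second is optimal up to a constant among all rules that see only projected features. On tasks that admit nearly isotropic data, a projection of dimension $O(\sqrt{D\log N})$ therefore suffices to learn a $D$-dimensional Bradley–Terry reward to constant accuracy from a near-optimal number of comparisons.

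## 1 Introduction

RLHF aligns *large language models* (LLMs) by fitting them to comparisons between responses (Ouyang et al., 2022). In its online form, the learner decides which comparisons are labeled, so its sample efficiency depends on how well it explores (Xie et al., 2024; Chen et al., 2025).

A practical way to explore is to favor comparisons whose features are poorly covered by the covariance of past data. Zhang et al. (2026) build their method DEPO on this *elliptical bonus*, following Tuyls et al. (2025). To keep the covariance small, they map the hidden states of an LLM to 512 dimensions with a fixed random projection. Their analysis assumes that the reward is linear in the features used by the bonus.

The projection breaks this assumption, even for a reward that is exactly linear in the hidden states. Take $D>k$ orthonormal features and observe only $k$ of them, many times each. Their projections span $\mathbb R^k$, so every bonus tends to zero while $D-k$ reward coordinates remain unknown. The projected bonus is thus not a confidence radius, and one might conclude that it can explore only $k$ directions.

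We show that it explores far more, and we identify the limit. Our contributions are as follows.

- **Capacity.** The projected bonus explores on the order of $k^{3/2}/\sqrt{\log N}$ directions, and $k^2/\log N$ after normalization (Theorem 1). This holds in any ambient dimension, although the data are chosen using the projection itself.
- **Learning and discovery.** Below capacity, the bonus supports near-optimal reward learning on nearly isotropic tasks (Theorem 2). It also finds a single novel comparison among many familiar ones (Theorem 3).
- **Optimality.** Both capacities have matching impossibility results (Theorem 4). Normalization therefore gives a polynomial improvement, and no other use of the projected features improves the order further.

## 2 Preliminary

This section describes the feedback model and our measure of exploration. The letters $c$ and $C$ denote small and large positive universal constants, which may change between occurrences. Unsubscripted norms are Euclidean or operator norms.

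In round $t$, a prompt $x_t\sim\rho$ is drawn independently. It offers a nonempty menu $\mathcal A(x_t)$ of response pairs. We identify a pair $(y,y')$ with its feature $z=\phi(x,y)-\phi(x,y')\in\mathbb R^D$. The learner selects $z_t\in\mathcal A(x_t)$ and receives a label.

**Assumption 1 (Bradley–Terry model).** The label of $z$ is Bernoulli with mean $\sigma(\langle\theta,z\rangle)$, where $\sigma(u)=1/(1+e^{-u})$ and $\theta\in\mathbb R^D$ is unknown.

**Assumption 2 (Finite set of unit features).** All menus lie in a set $\mathcal Z$ of at most $N$ unit vectors, fixed before the projection is drawn. We write $L=\ln(2N)$.

**Explored dimension.** Let $\Lambda_T=\sum_{t\le T}z_tz_t^\top$ be the covariance of the *unprojected* data. Define the explored dimension and the residual uncertainty by
$$d_T=\operatorname{tr}\big(\Lambda_T(I+\Lambda_T)^{-1}\big),\qquad U_T=1-\frac{d_T}{D}=\frac1D\operatorname{tr}(I+\Lambda_T)^{-1}.$$
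Up to a constant, $U_T$ is the error of the best reward estimate.

**Lemma 1.** Let $\theta\sim\mathcal N(0,I_D)$, so that every reward gap is standard normal. For fixed $z_1,\dots,z_T$, the posterior mean $\hat\theta$ satisfies
$$U_T\le \mathbb E\|\hat\theta-\theta\|^2/D\le 6U_T.$$
For every adaptive selection rule, the middle quantity is at least $D/(D+T)$.

## 3 Algorithm and Theory

We state the selection rule first, followed by its guarantees and their limits. All proofs are in the appendix.

### 3.1 Projected Elliptical Exploration

We study the bonus as a rule for collecting data. The *plain* variant uses the projected features as they are. The *normalized* variant rescales them to unit length.

> **Algorithm 1: Projected elliptical exploration**
>
> 1. Draw $G\in\mathbb R^{k\times D}$ once, with independent $\mathcal N(0,1)$ entries. Set $V_0=I_k$.
> 2. Define $u_z=Gz/\sqrt k$ (plain) or $u_z=Gz/\|Gz\|$ (normalized).
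> 3. For $t=1,\dots,T$, observe $x_t$ and query $z_t\in\arg\max_{z\in\mathcal A(x_t)}u_z^\top V_{t-1}^{-1}u_z$, breaking ties by a fixed order. Then set $V_t=V_{t-1}+u_{z_t}u_{z_t}^\top$.

Our results are governed by the *capacity*
$$\mathrm{cap}=\begin{cases}k^{3/2}/\sqrt L&\text{(plain)},\\ k^2/L&\text{(normalized)}.\end{cases}$$

The exponents have a simple heuristic explanation. Data confined to $n\gg k$ directions have a slightly anisotropic projected covariance. As a result, a new direction receives a bonus larger than that of a familiar one by a relative amount of order $k/n$. This signal competes with the largest fluctuation among $N$ familiar candidates, which is $\sqrt{L/k}$ for the plain variant and $\sqrt{L/n}$ after normalization. Signal and fluctuation balance at $n=\mathrm{cap}$.

### 3.2 Exploration Guarantees

A *selection policy* $\pi$ maps each prompt to a distribution on its menu. Let $\Sigma_\pi=\mathbb E_{x\sim\rho,\,z\sim\pi(x)}[zz^\top]$.

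**Definition 1 (Available dimension).** Let $d^*=\max_\pi(\operatorname{tr}\Sigma_\pi)^2/\operatorname{tr}(\Sigma_\pi^2)=\max_\pi\|\Sigma_\pi\|_F^{-2}$.

This is the largest attainable value of the effective dimension that Zhang et al. (2026) use as a coverage diagnostic. It concerns a single policy, which the learner does not know. Uniform sampling from the menus may be far less diverse.

**Theorem 1 (Capacity).** Under Assumption 2, suppose that
$$Ck\le m\le\min\{d^*,\ T/\ln^2T,\ \mathrm{cap}\}.$$
Then Algorithm 1 achieves $d_T\ge cm$ with probability at least $0.9$.

When the task offers almost all directions, the algorithm explores almost all of them.

**Theorem 2 (Reward learning).** Under Assumption 2, let $k\le cD$, $T\ge2$ and $\xi=D/d^*-1$. Then
$$\mathbb E\,U_T\le C\Big(\xi+\frac{D\ln^2T}{T}+\varepsilon_k\Big),\qquad \varepsilon_k=\begin{cases}D\sqrt L/k^{3/2}&\text{(plain)},\\ \sqrt{DL}/k&\text{(normalized)}.\end{cases}$$

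**Remark 1.** Suppose that $\xi\le\varepsilon$ and $\varepsilon\ge C\sqrt{L/D}$. By Lemma 1, $\tilde O(D/\varepsilon)$ comparisons give mean squared error $O(\varepsilon)$ per reward coordinate. This is optimal up to logarithms, even among adaptive methods that use all $D$ coordinates. It suffices to take $k$ of order $(D\sqrt L/\varepsilon)^{2/3}$ for the plain variant and $\sqrt{DL}/\varepsilon$ for the normalized one.

**Remark 2.** Exact maximization is unnecessary. Suppose the selected squared bonus is at least $1-\zeta$ times the maximum, with $\zeta\le1/2$, and the choice is otherwise arbitrary. Then Theorem 1 holds for $m\le k/\zeta$, and Theorem 2 holds with an added term $D\zeta/k$.

These two theorems count directions. The next one guarantees that even a single new direction is found.

**Theorem 3 (Discovery).** Under Assumption 2, let $F$ be a fixed subspace of dimension $n$, where $Ck\le n\le\min\{N,c\cdot\mathrm{cap}\}$. Suppose every menu contains a comparison orthogonal to $F$. With probability $1-O(1/N)$, Algorithm 1 selects a comparison outside $F$ within $Cn\ln n$ rounds.

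### 3.3 Matching Lower Bounds

Call a selection rule *projection-based* if its only inputs are the projected menus $\{Gz\}$, past labels and its own randomness. Its time and memory are unrestricted.

**Theorem 4.** Suppose that $L\le ck$ and $2\le D,T\le N^c$.

(a) For every projection-based rule, there is a single-prompt task satisfying Assumption 2 with $d^*=D$ on which $\mathbb E\,d_T\le Ck^2/L$.

(b) There is such a task on which the plain variant has $\mathbb E\,d_T\le Ck^{3/2}\ln^2k/\sqrt L$.

**Remark 3.** In this parameter range, reaching $\mathbb EU_T\le1/2$ on all tasks with $\xi=0$ requires $k=\Omega(\sqrt{DL})$ for every projection-based rule. The normalized variant attains this order, including the dependence on $N$. The plain variant requires $k=\tilde\Omega(D^{2/3}L^{1/3})$.

## 4 Related Work

Our analysis draws on work in exploration and in sketching.

**Representation-based Exploration.** Elliptical bonuses originate as confidence radii for linear bandits (Abbasi-Yadkori et al., 2011), and Li et al. (2025) maximize them to collect preference data. Henaff et al. (2022) compute them in learned representations. Tuyls et al. (2025), Zhang et al. (2026) and Motwani et al. (2026) compute them in randomly projected hidden states. Greedy bonus maximization is Wynn's (1970) algorithm for D-optimal design, and Lemma 2 adapts its Frank–Wolfe analysis to random menus. To our knowledge, no earlier guarantee shows that a projected bonus explores polynomially more than $k$ directions.

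**Sketching and Random Projection.** Sketched bandit algorithms treat what the sketch discards as an error term (Yu et al., 2017; Kuzborskij et al., 2019). Treating it as misspecification can amplify that error by $\sqrt k$ (Lattimore et al., 2020). Spectral approximation uses $k$ at least the effective rank (Cohen et al., 2016). For data independent of the sketch, smaller projections act as implicit ridge regularization (Dereziński et al., 2020; LeJeune et al., 2024).

The idea that a $k\times k$ covariance can carry about $k^2$ parameters is known from covariance sketching (Dasarathy et al., 2015) and activity detection (Fengler et al., 2021). Those works recover sparse or diagonal matrices with a dedicated decoder. Our features have arbitrary geometry, the data depend on the sketch, and no decoding takes place. We also use Maurey's sampling argument (Pisier, 1981).

## 5 Conclusion

A $k$-dimensional elliptical bonus explores about $k^{3/2}$ directions as it stands, and the optimal order $k^2/\log N$ after normalization. This justifies random projection in a regime where confidence bounds fail, and it suggests a one-line change to current methods.

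Our results concern data collection with unit features and Gaussian projections. They do not give a regret bound for the full DEPO objective, and the constants are not optimized. Sparse projections and the optimal dependence of $k$ on $\varepsilon$ remain open.

## A Appendix

Theorems 1 and 2 are proved in two steps. Greedy selection brings the projected covariance close to a reference matrix (Lemma 2). Conversely, no poorly spread dataset has a projected covariance that close, even if it is chosen with knowledge of $G$ (Lemmas 3 and 4).

### A.1 Technical Lemmas

"With high probability" (w.h.p.) means with failure probability $O(1/N)$. In every application below, $L\le ck$.

For $A\succeq0$, put $\Delta(A,\tau)=\|A\|_F\sqrt\tau+\|A\|\tau$. A standard Gaussian vector $g$ satisfies, for all $\tau\ge0$,
$$\mathbb P\big(|g^\top Ag-\operatorname{tr}A|>2\Delta(A,\tau)\big)\le2e^{-\tau},\qquad \mathbb P\big(g^\top Ag\ge\operatorname{tr}A+c\Delta(A,\tau)\big)\ge ce^{-\tau}.\tag{1}$$
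These are the weighted chi-square bounds of Laurent and Massart (2000) and Zhang and Zhou (2020), respectively. The first bound, combined with a union bound or a $1/4$-net of the sphere, gives w.h.p., for fixed $A$,
$$\max_{z\in\mathcal Z}\Big|\frac{\|Gz\|^2}k-1\Big|\le\delta:=C\sqrt{L/k}\le0.01,\qquad \|GAG^\top-(\operatorname{tr}A)I\|\le C\Delta(A,k).\tag{2}$$
Summing the variances of the entries gives, for symmetric $H$,
$$\mathbb E\|GHG^\top-(\operatorname{tr}H)I\|_F^2=k(k+1)\|H\|_F^2.\tag{3}$$

Let $\pi$ attain $d^*\ge Ck$. The eigenvalues of $\Sigma_\pi$ above $2/d^*$ sum to at most $1/2$. Applying (2) to the remaining part gives, w.h.p.,
$$G\Sigma_\pi G^\top\succeq I/4.\tag{4}$$

Write $G=M^{1/2}O$ with $M=GG^\top$. The factors $M$ and $O$ are independent (Muirhead, 1982). For a fixed unit vector $z$, put $\omega=Oz/\|Oz\|$. Then
$$\frac{\|Gz\|^2}{(Gz)^\top M^{-1}Gz}=\omega^\top M\omega\sim\chi^2_D.\tag{5}$$

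For a $k\times k$ matrix $X\succ0$, let $B(X)=\operatorname{tr}X-k-\ln\det X$. This is the sum over its eigenvalues of
$$h(s)=s-1-\ln s\ge\frac{(s-1)^2}{2\max(s,1)^2}.$$
Let $\nu(H,a)$ count the singular values of $H$ that are at least $a$. Weyl's inequality and the bound on $h$ give
$$\nu(H,a/2)\ge\nu(H',a)-\frac{4\|H-H'\|_F^2}{a^2},\qquad B(X)\ge\frac{a^2}8\,\nu(X-I,a)\quad\text{for }a\le1.\tag{6}$$

Finally, let $\kappa_z=1$ in the plain variant and $\kappa_z=k/\|Gz\|^2$ in the normalized one. Then
$$\frac kTV_T=\frac kTI+GSG^\top,\qquad S:=\frac1T\sum_{t\le T}\kappa_{z_t}z_tz_t^\top.$$

**Proof of Lemma 1.** Put $Q=I+\Lambda_T$ and $a_t=\sigma'(\langle\theta,z_t\rangle)$. The negative log-posterior has Hessian $H=I+\sum a_tz_tz_t^\top$. The variance inequality of Brascamp and Lieb (1976) bounds the posterior covariance by the posterior mean of $H^{-1}$.

Let $H'=I+\sum a_t^{-1}z_tz_t^\top$. The block matrix $\begin{pmatrix}H&Q\\Q&H'\end{pmatrix}$ is a sum of positive semidefinite matrices, so $H^{-1}\preceq Q^{-1}H'Q^{-1}$. Since $\mathbb Ea_t^{-1}=2+2\sqrt e<6$, we get $\mathbb EH^{-1}\preceq6Q^{-1}$. This proves the upper bound.

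For any adaptive rule, the van Trees inequality (Gill and Levit, 1995) bounds the error covariance below by the inverse of the prior information plus the expected Fisher information. This inverse is $(\mathbb EH)^{-1}\succeq(\mathbb EQ)^{-1}$. Both lower bounds follow, since $\operatorname{tr}Q=D+T$. ∎

**Lemma 2 (Greedy selection).** Fix $G$ satisfying the first bound in (2), a policy $\pi$ satisfying (4), and a matrix $W$ with $I/2\preceq W\preceq2I$. Define
$$X=\tfrac kTW^{-1/2}V_TW^{-1/2},\qquad Y=W^{-1/2}G\Sigma_\pi G^\top W^{-1/2}-I.$$
Let $\mathrm{osc}$ be the maximum minus the minimum of $k\,u_z^\top W^{-1}u_z$ over $z\in\mathcal Z$. For $T\ge2$, with expectation over the prompts,
$$\mathbb EB(X)\le\mathrm{osc}+C\Big(\|Y\|_F^2+L+\frac{k^2\ln^2T}T\Big).$$

**Proof.** Write $u_t=u_{z_t}$, $b_t^2=u_t^\top V_{t-1}^{-1}u_t\le2$ and $\Gamma=\mathbb E_\pi u_zu_z^\top\succeq I/(5k)$. Greedy selection gives
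$$\mathbb E[b_{t+1}^2\mid\text{past}]\ge\operatorname{tr}(V_t^{-1}\Gamma).\tag{7}$$

We first control fourth powers of the bonus. We have $\sum_{t\le T}b_t^2\le2\ln\det V_T\le2k\ln(1+2T)$. Since $\operatorname{tr}V_t^{-1}$ is nonincreasing, (7) implies
$$\mathbb E\operatorname{tr}V_t^{-1}\le\frac{10k^2\ln(1+2T)}{t+1}\qquad(t<T).$$
By the Sherman–Morrison formula and Cauchy–Schwarz,
$$\operatorname{tr}V_t^{-1}-\operatorname{tr}V_{t+1}^{-1}=\frac{\|V_t^{-1}u_{t+1}\|^2}{1+b_{t+1}^2}\ge\frac{b_{t+1}^4}6.$$
Consequently,
$$\sum_{t=1}^{T-1}t\,\mathbb Eb_{t+1}^4\le6\sum_{j=1}^{T-1}\mathbb E\operatorname{tr}V_j^{-1}\le Ck^2\ln^2T.$$

Next, let $\Phi_t=\ln\det(t\Gamma)-\ln\det V_t$. Concavity of $\ln\det$ gives $\Phi_t\le t\operatorname{tr}(V_t^{-1}\Gamma)-k$. Also,
$$\Phi_{t+1}-\Phi_t=k\ln(1+1/t)-\ln(1+b_{t+1}^2)\le k/t-b_{t+1}^2+b_{t+1}^4/2.$$
With (7), these yield $t\,\mathbb E\Phi_{t+1}\le(t-1)\mathbb E\Phi_t+\frac t2\mathbb Eb_{t+1}^4$. Summing over $t$ gives $\mathbb E\Phi_T\le Ck^2\ln^2T/T$.

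Now put $\tilde\Gamma=kW^{-1/2}\Gamma W^{-1/2}\succeq I/10$. Then
$$B(X)-B(\tilde\Gamma)=\operatorname{tr}X-\operatorname{tr}\tilde\Gamma+\Phi_T\le2k^2/T+\mathrm{osc}+\Phi_T.$$
The matrix $\tilde\Gamma-(I+Y)$ lies between $\pm2\delta(I+Y)$, so its Frobenius norm is at most $2\delta\|I+Y\|_F$. Hence $B(\tilde\Gamma)\le C\|\tilde\Gamma-I\|_F^2\le C(\|Y\|_F^2+k\delta^2)$, which completes the proof. ∎

For Remark 2, inequality (7) holds with $(1-\zeta)\Gamma$ in place of $\Gamma$. This adds at most $2k\zeta$ to the bound. The proofs of Theorems 1 and 2 use the selection rule only through Lemma 2.

**Lemma 3 (Many singular values survive).** Let $k\ge2$ and $\alpha\in\mathbb R$. Let $H$ be a fixed symmetric matrix with $\nu(H,a)\ge r\ge1$, and put $q=\min(k,r)$. With probability at least $1-2e^{-ckq}$,
$$\nu\Big(GHG^\top-\alpha I,\ ca\sqrt{k\max(k,r)}\Big)\ge cq.$$

**Proof.** Let $Z$ be a $p\times p'$ Gaussian matrix with $p\le p'$, and let $i=\lfloor p/64\rfloor$. Its Frobenius distance $f(Z)$ to the matrices of rank at most $i$ is 1-Lipschitz. Moreover,
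$$\mathbb Ef\ge\mathbb E\|Z\|_F-\sqrt i\,\mathbb E\|Z\|\ge\tfrac34\sqrt{pp'}-2\sqrt{ip'}\ge\tfrac12\sqrt{pp'}.$$
Gaussian concentration gives $f\ge\sqrt{pp'}/4$ with probability at least $1-e^{-pp'/32}$. On this event the $(i+1)$-st singular value is at least $\sqrt{p'}/4$.

Let $G_1,G_2$ be disjoint blocks of $k'=\lfloor k/2\rfloor$ rows of $G$. If a fixed matrix $R$ has $\nu(R,b)\ge j$, then $RR^\top$ dominates $b^2$ times a projection of rank $j$. The preceding bound therefore gives, for either block,
$$\nu\Big(G_\ell R,\ b\sqrt{\max(k',j)}/4\Big)\ge\min(k',j)/64$$
with probability at least $1-e^{-k'j/32}$.

Apply this to $G_2$ and $R=H$ with $j=\lceil r\rceil$. Then condition on $G_2$ and apply it to $G_1$ and $R=HG_2^\top$ with $j=\lceil\min(k',r)/64\rceil$. The lemma follows because $G_1HG_2^\top$ is an off-diagonal block of $GHG^\top-\alpha I$. ∎

**Lemma 4 (Sparse approximation).** For each integer $s\ge1$, there is a family $\mathcal S_s$ of at most $e^{sL}$ positive semidefinite matrices, not depending on $G$, with the following property. If the first bound in (2) holds, then for every sequence of selections some $\hat S\in\mathcal S_s$ satisfies
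$$\|\hat S-S\|_F^2\le\frac{12}s,\qquad|\operatorname{tr}(\hat S-S)|^2\le\frac{12}s,\qquad\|G(\hat S-S)G^\top\|_F^2\le\frac{48k^2}s.$$

**Proof.** Let $\mathcal S_s$ consist of the matrices $\frac2s\sum_{i\le s}y_iy_i^\top$ with $y_i\in\mathcal Z\cup\{0\}$. Write $S=\sum_z w_zzz^\top$, where $w_z\ge0$ and $\sum_z w_z\le2$. Sample each $y_i$ independently, equal to $z$ with probability $w_z/2$ and to zero otherwise. Then $\mathbb E\hat S=S$, and the three squared errors have means at most $4/s$, $4/s$ and $16k^2/s$. Divide each error by its bound and add. For some outcome the sum is at most $3$. ∎

### A.2 Proof of Theorem 1

Apply Lemma 2 with $W=I$ and a policy attaining $d^*$. Here $\mathrm{osc}=0$ for the normalized variant, and $\mathrm{osc}\le C\sqrt{kL}$ for the plain one. By (3) and the upper bounds on $m$, every term in Lemma 2 has expectation $O(k^2/m)$. Thus, with probability at least $0.95$, the first bound in (2) holds and
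$$B(X)\le C_1k^2/m.\tag{8}$$

Set $m'=\lfloor c_0m\rfloor$ and $s=Km'$. We choose the integer $K$ large, then $c_0$ small, and finally the constant $C$ of the theorem large enough that $m'\ge k$.

Suppose that $d_T\le m'$. At most $2m'$ eigenvalues of $\Lambda_T$ exceed one, and the others sum to at most $2m'\le T/100$. The top $2m'$ eigenvalues of $S$ therefore sum to at least $0.98$, while $\operatorname{tr}S\le1.02$. For large $K$, Lemma 4 gives a matrix $\hat S$ whose eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ satisfy
$$\sum_{j\le2m'}\lambda_j\ge0.9,\qquad\operatorname{tr}\hat S\le1.1.\tag{9}$$

We claim that each fixed matrix satisfying (9) obeys
$$\nu\Big(G\hat SG^\top-I,\ c_1\sqrt{k/m'}\Big)\ge c_1k\tag{10}$$
with probability at least $1-2e^{-c_1k^2}$, for a universal $c_1\le 1$. Let $j_0=\lceil k/10\rceil$.

*Case 1: $\sum_{j\le j_0}\lambda_j\ge0.6$.* Remove these eigenvalues. The remainder $S'$ has trace at most $1/2$ and norm at most $11/k$. Applying (1) to $I_k\otimes S'$ gives $\operatorname{tr}(GS'G^\top)\le0.6k$, except with probability $2e^{-ck^2}$. Then at least $k/4$ eigenvalues of $GS'G^\top$ are below $0.8$. Adding back a matrix of rank $j_0$ leaves at least $k/10$ such eigenvalues, which proves (10).

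*Case 2: $\sum_{j_0<j\le2m'}\lambda_j\ge0.3$.* Since $\sum_{j\le2m'}j^{-1/2}\le2\sqrt{2m'}$, some $r>j_0$ has $\lambda_r\ge0.1/\sqrt{rm'}$. Lemma 3 then gives (10).

Because $sL\le Kc_0k^2$, a union bound makes (10) hold for all matrices in $\mathcal S_s$ satisfying (9), with probability at least $0.99$. Furthermore, since $s\le T$,
$$\|X-G\hat SG^\top\|_F^2\le96k^2/s+2k^3/T^2\le100k^2/s.$$
For $K\ge800/c_1^3$, (6) gives $\nu(X-I,\frac{c_1}2\sqrt{k/m'})\ge c_1k/2$, and hence $B(X)\ge c_1^3k^2/(64m')$. For small $c_0$, this contradicts (8). Therefore $d_T>m'$ with probability at least $0.9$. ∎

### A.3 Proof of Theorem 2

Since $U_T\le1$, we may assume that each term of the claimed bound is below a small constant. Put $\varphi=\sqrt{DL}/k\le\varepsilon_k$. We then have $L\le ck$, $T\ge CD$ and $N\ge d^*\ge D/2$.

**Upper bound on $B(X)$.** Take $W=GG^\top/D$ and a policy attaining $d^*$. The hypotheses of Lemma 2 hold w.h.p. by (2) and (4). By (5) and (1), w.h.p. all $z\in\mathcal Z$ satisfy
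$$u_z^\top W^{-1}u_z=\|u_z\|^2\Big(1\pm C\sqrt{L/D}\Big).$$
Thus $\mathrm{osc}\le Ck\sqrt{L/D}$ in the normalized variant and $\mathrm{osc}\le C\sqrt{kL}$ in the plain one. In both cases, $\mathrm{osc}\le Ck^2\varepsilon_k/D$.

We also have $\|Y\|_F\le2\|G(\Sigma_\pi-I/D)G^\top\|_F$ and $\|\Sigma_\pi-I/D\|_F^2=\xi/D$. Let $\mathcal E$ be the intersection of the events just used. Lemma 2, (3) and the identity $DL/k^2=\varphi^2$ give
$$\frac D{k^2}\,\mathbb E[B(X)\mathbf 1_{\mathcal E}]\le C\Big(\xi+\frac{D\ln^2T}T+\varepsilon_k\Big).\tag{11}$$

**Lower bound on $B(X)$.** Let $r$ be the number of eigenvalues of $\Lambda_T$ that are at most $T/(4D)$. Then $U_T\le r/D+4D/T$.

Suppose that $r\ge K'\varphi D$, and set $s=\lceil KD^2/r\rceil$ and $q=\min(k,r)$. Here $K$ is a large constant and $K'$ is much larger. We have $\nu(S-I/D,1/(2D))\ge r$. By (6), the approximation from Lemma 4 satisfies $\nu(\hat S-I/D,1/(4D))\ge r/2$.

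For each fixed matrix with this property, Lemma 3 gives
$$\nu\big(G(\hat S-I/D)G^\top,\ a\big)\ge c_1q,\qquad a=\frac{c_1\sqrt{k\max(k,r)}}D\le1,$$
except with probability $2e^{-c_1kq}$. Since $k\varphi\le q$,
$$sL\le\frac{2K}{K'}k^2\varphi\le\frac{c_1kq}2.$$
The conclusion therefore holds w.h.p. for all these values of $r$ and all eligible $\hat S\in\mathcal S_s$ simultaneously.

Note that $qa^2=c_1^2k^2r/D^2$. For large $K$, Lemma 4 and (6) give $\nu(G(S-I/D)G^\top,a/2)\ge c_1q/2$. We also have $k/T\le a/4$ and
$$X-I=W^{-1/2}\Big(\frac kTI+G(S-I/D)G^\top\Big)W^{-1/2}.$$
Hence $\nu(X-I,a/8)\ge c_1q/2$, and (6) yields $B(X)\ge ck^2r/D^2$.

We have shown that w.h.p. $r/D\le K'\varphi+CD\,B(X)/k^2$. Combining this with (11) and $1/N\le C\varphi$ proves the theorem. ∎

### A.4 Proof of Theorem 3

Put $\epsilon=k/n$ and $T=\lceil Cn\ln n\rceil$, and condition on the prompts. We may assume that each of the $T$ menus meets $F$. Consider the run whose menus are restricted to $F$. It is independent of the restriction of $G$ to $F^\perp$. If the true run stays in $F$, the two runs coincide.

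For $\omega$ uniform on the unit sphere of $\mathbb R^k$, the volume formula for ellipsoids gives
$$\mathbb E(\omega^\top A\omega)^{-k/2}=(\det A)^{-1/2}.$$
By Markov's inequality, $\omega^\top A\omega\ge e^{-\eta}(\det A)^{1/k}$ except with probability $e^{-\eta k/2}$. Apply this in each round to the available comparison orthogonal to $F$, with $A$ the inverse covariance of the restricted run and $\eta=CL/k$. For the plain variant, also use (2).

Let $\mu_t=k(\det V_t)^{1/k}\ge k$. Since $n\le c\cdot\mathrm{cap}$, w.h.p. staying in $F$ forces $b_{t+1}^2\ge(1-\epsilon/20)k/\mu_t$ for all $t<T$. It follows that
$$\mu_{t+1}=\mu_t(1+b_{t+1}^2)^{1/k}\ge\mu_t+1-\frac\epsilon{20}-\frac k{2\mu_t}.$$
This gives first $\mu_t\ge k+t/4$, and then $\mu_T\ge T(1-\epsilon/20)-O(k\ln T)$.

For an upper bound, let $G_F$ be the restriction of $G$ to $F$, and let $W=G_FG_F^\top/n$. Since $\mathbb E\det W=\prod_{j<k}(1-j/n)$, w.h.p.
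$$(\det W)^{1/k}\le e^{L/k-(k-1)/(2n)}\le1-\epsilon/3.$$
By (2) and by (5) in dimension $n$, w.h.p. $W\succeq I/2$ and $u_z^\top W^{-1}u_z\le1+\epsilon/20$ for all $z\in\mathcal Z\cap F$. The AM–GM inequality gives
$$\mu_T\le(\det W)^{1/k}\operatorname{tr}(W^{-1}V_T)\le2k+T(1-\epsilon/4).$$
The two bounds imply $T=O(n\ln T)$, a contradiction when the constant in $T$ is large. ∎

### A.5 Proof of Theorem 4

Let $n=\lceil C_0k^2/L\rceil$ in part (a) and $n=\lceil C_0k^{3/2}/\sqrt L\rceil$ in part (b), where $C_0$ is large. In both cases $n\ge C_0k$. We may assume $n<D$, since $d_T\le D$.

Let $F=\operatorname{span}(e_1,\dots,e_n)$. The menu contains $e_1,\dots,e_D$ and a *cloud* of $N-D$ independent uniform unit vectors in $F$, listed in random order. The uniform policy on the basis vectors shows that $d^*=D$. Moreover,
$$d_T\le\operatorname{rank}\Lambda_T\le n+\#\{j>n:\ e_j\text{ is selected}\}.$$
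It suffices to bound the expectation over this random task. Fix $j>n$, and write $g=Ge_j$ and $M=G_FG_F^\top$.

**Part (a).** The vector $g$ has the standard Gaussian density $p$. Given $G_F$, the projection of a cloud point has density
$$q(v)=\frac{\Gamma(n/2)}{\pi^{k/2}\,\Gamma((n-k)/2)\sqrt{\det M}}\,\big(1-v^\top M^{-1}v\big)_+^{(n-k-2)/2},$$
where $\Gamma(\cdot)$ is the gamma function. The ratio of gamma functions is at least $((n-k-2)/2)^{k/2}$.

We have $y:=g^\top M^{-1}g=\|g\|^2/\chi$ with $\chi\sim\chi^2_{n-k+1}$ (Muirhead, 1982). Put $\tau=\ln(10D)\le k$. By (1) and Markov's inequality, with probability at least $1-5e^{-\tau}$,
$$\|g\|^2\le5k,\qquad\chi\ge n-k-4\sqrt{n\tau},\qquad\det M\le e^\tau n^k.$$
On this event $y\le Ck/n\le1/2$, and
$$\ln\frac{p(g)}{q(g)}\le\frac\tau2+\frac k2\ln\frac n{n-k-2}-\frac{\|g\|^2}2+\frac n2(y+y^2)\le C\Big(\frac{k^2}n+\tau\Big)\le\frac12\ln N.$$
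The last step holds when $C_0$ is large and the exponent $c$ in the theorem is small.

Now modify the task by replacing $e_j$ with one more cloud point. By exchangeability, this point is selected with probability at most $T/(N-D)$. Until a candidate is first selected, the run depends on it only through its projection. Changing measure from $q$ to $p$ therefore gives
$$\mathbb P(e_j\text{ is selected})\le\frac1{2D}+\frac{\sqrt N\,T}{N-D}\le\frac1D.$$
Thus $\mathbb Ed_T\le n+1$.

**Part (b).** Consider the run with $e_j$ removed, which is independent of $g$. Apply Lemma 2 with $W=I$ and the uniform policy on $e_1,\dots,e_n$. Then $Y=M/n-I$, and w.h.p.
$$\|Y\|\le C\sqrt{k/n},\qquad|\operatorname{tr}Y|\le C\sqrt{kL/n}.$$
There is only one prompt, so the conclusion of the lemma is deterministic. It gives
$$B(kV_t/t)\le\beta:=C\sqrt{kL}\qquad\text{for all }t\ge t_0:=\big\lceil Ck^{3/2}\ln^2k/\sqrt L\,\big\rceil.$$

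Call $A\succ0$ *balanced* if $B(A^{-1})\le\beta$. Since $\beta\le k/10$, at least half of the eigenvalues of such a matrix exceed $1/2$, so $\|A\|_F\ge c\sqrt k$. Each eigenvalue $a$ satisfies $|a-1|\le(1+a)\sqrt{2h(1/a)}$. By Cauchy–Schwarz, the trace norm of $A-I$ is then at most $C\sqrt\beta\|A\|_F$. Consequently,
$$|\operatorname{tr}(AY)|\le|\operatorname{tr}Y|+C\sqrt{\beta k/n}\,\|A\|_F\le\frac C{\sqrt{C_0}}\Delta(A,L).\tag{12}$$

Fix a balanced $A$, and write an independent cloud point as $z=w/\|w\|$ with $w\sim\mathcal N(0,I_n)$. The matrix $A'=G_F^\top AG_F/n$ has trace $\operatorname{tr}A+\operatorname{tr}(AY)$, and its nonzero eigenvalues are within a factor two of those of $A$. By (1), with probability at least $cN^{-1/4}-1/N\ge N^{-1/2}$,
$$w^\top A'w\ge\operatorname{tr}A'+c\Delta(A,L)\qquad\text{and}\qquad\|w\|^2\le n\Big(1+4\sqrt{L/n}\Big).$$
We also have $\sqrt{L/n}\operatorname{tr}A\le\sqrt{k/n}\,\Delta(A,L)$. For large $C_0$, this event and (12) therefore imply
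$$(Gz)^\top A\,Gz\ge\operatorname{tr}A+c_2\Delta(A,L).\tag{13}$$

There are at most $(N+1)^T$ sequences of at most $T$ candidate indices. Each determines a matrix $(kV_t/t)^{-1}$ and leaves at least $N/2$ cloud points unused. Given $G$, these unused points are independent of that matrix. By a union bound, except with probability $(N+1)^Te^{-\sqrt N/2}\le1/N$, every balanced matrix arising in this way has a cloud point satisfying (13).

Finally, let $A_t=(kV_t/t)^{-1}$ along the run without $e_j$. By (1), with probability at least $1-1/(2D)$, all $t\in[t_0,T]$ satisfy
$$g^\top A_tg\le\operatorname{tr}A_t+2\Delta\big(A_t,\ln(4DT)\big)<\operatorname{tr}A_t+c_2\Delta(A_t,L).$$
The last inequality uses $D,T\le N^c$ with $c$ small. On these events, $e_j$ cannot be selected for the first time after round $t_0$. Their total failure probability is at most $1/D$. At most $t_0$ basis vectors are selected earlier, so $\mathbb Ed_T\le n+t_0+1$. ∎
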